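# A single LMSER neuron can visit every eigenvector: itinerary analysis of Xu's deterministic discrete time system

Claude

*Autonomous unpublished manuscript*

## Abstract

The deterministic discrete time (DDT) system of Xu's one-unit LMSER algorithm is designed to find the principal eigenvector of a correlation matrix. We ask which other eigenvectors it meets on the way. For a nearly singular matrix and a large initial weight, it meets all of them, in increasing order of eigenvalue, according to an explicit timetable. This holds for arbitrarily small constant learning rates, although it never happens in continuous time. With variable learning rates $\eta_k$, it holds exactly when $\sum\eta_k^2=\infty$. For general spectra, we obtain a dimension-free formula, with the sharp constant, for the closest approach to each eigenvector. For the eigenvalues $j^{-r}$ in dimension $n$, the eigenvectors visited are those with index up to order $n^{r/(2r+2)}$. Xu's algorithm can also be exponentially slower than Oja's.

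**Keywords:** Principal component analysis; LMSER learning algorithm; Deterministic discrete time system; Saddle points; Delayed loss of stability

## 1. Introduction

Oja's rule [12] and Xu's LMSER rule [14] train a linear neuron to perform principal component analysis. Xu's rule is gradient descent on the reconstruction error of a linear autoencoder with tied weights. Its mean dynamics can be modelled by a deterministic continuous time (DCT) system, or by a DDT system that keeps the learning rate finite.

Following work on Oja's rule [15], Lv, Yi and Tan [11] found an invariant ball $S$ for Xu's DDT system and studied convergence to the principal eigenvector in it. Larger learning rates lead to chaos [10]. For the small rates of [11], it is natural to expect the DDT and DCT systems to behave alike. We ask whether they follow the same route, and in particular which eigenvectors a trajectory from $S$ visits before it converges.

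The two routes can be entirely different. While $\|w\|^2>2$, Xu's rule suppresses the components with large eigenvalues. Once $\|w\|^2<2$, it restores them. In continuous time, the direction of $w$ retraces its path exactly. In discrete time, the two phases leave behind a band-pass filter, and its pass band then moves upwards through the spectrum.

The closest earlier work, besides [11], is that of Golikov, Gusev and Yarotsky [6]. They reduce the gradient flow of narrow tied autoencoders to a low-dimensional system and find that some initial weights are trapped away from the optimum. Our Theorem 1 is a discrete counterpart of this trapping and serves as preparation.

Passages through many saddles are known for a specially constructed objective [3], and for linear networks with vanishing initialization [5,8]. Those networks learn the largest mode first, and they do so in continuous time too. It is also known that finite steps break conservation laws of gradient flow [7,9], and that they alter [4] the delayed loss of stability seen in slowly varying systems [13]. To our knowledge, the sweep through the spectrum established in Theorems 2–4 is new.

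Section 2 fixes the notation, and Section 3 determines the limits of trajectories in $S$. Section 4 contains the main results. Section 5 treats two families of spectra and compares Xu's rule with Oja's. Section 6 concludes, and two lemmas are proved in the Appendix.

## 2. Formulation and preliminaries

Let $C$ be a symmetric nonnegative definite $n\times n$ matrix with distinct eigenvalues $\sigma=\lambda_1>\dots>\lambda_d\ge0$, where $d\ge2$. Xu's DDT system is

$$w(k+1)=w(k)+\eta_k\big[(2-s_k)Cw(k)-q_kw(k)\big],\tag{1}$$

where $s_k=\|w(k)\|^2$ and $q_k=w(k)^{T}Cw(k)$. The ball of [11] is

$$S=\Big\{w:\ \|w\|^2\le1+\frac1{2\eta\sigma}\Big\}.$$

**Definition 1.** A vector is *generic* if its projection on every eigenspace of $C$ is nonzero.

Throughout, we assume that

$$0<\eta_k\le\eta\le\frac1{4\sigma},\qquad \sum_k\eta_k=\infty,\qquad w(0)\in S\text{ is generic}.$$

A constant learning rate means $\eta_k=\eta$. Write $w(0)=\sum_jz_j(0)v_j$, where $v_j$ is a unit eigenvector for $\lambda_j$ and $z_j(0)>0$. Put

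$$x_k=\eta_kq_k,\qquad m_k(\lambda)=1-x_k+\eta_k(2-s_k)\lambda,\qquad V_k=\|Cw(k)\|^2-q_k^2/s_k .$$

Then $w(k+1)=m_k(C)w(k)$ and $0\le V_k\le q_k(\sigma-q_k/s_k)$. Splitting $w(k+1)$ into parts parallel and orthogonal to $w(k)$ gives

$$s_{k+1}-1=(s_k-1)\Big(1-4x_k+4x_k^2\,\frac{s_k-1}{s_k}\Big)+\eta_k^2(2-s_k)^2V_k.\tag{2}$$

**Lemma 1.** *Let $w(k)\in S$ be generic and let $0\le\lambda\le\sigma$.*

*(a) If $s_k\ge2$, then $x_k\le3/4$ and*

$$0\le1-2\eta\sigma(s_k-1)<m_k(\lambda)\le1,\qquad s_{k+1}-1\le(1-x_k)^3(s_k-1).$$

*(b) If $s_k<2$, then $1/2\le m_k(\lambda)\le3/2$ and*

$$\min\{s_k,\tfrac12\}\le s_{k+1}\le\max\{s_k,\tfrac{13}{12}\},\qquad |s_{k+1}-1|\le(1-x_k)|s_k-1|+4\eta_k^2V_k.$$

The proof is in the Appendix.

Thus $w(k)$ remains generic and in $S$. Its coordinates are $z_j(k)=z_j(0)e^{\ell_k(\lambda_j)}$, where

$$\ell_k(\lambda)=\sum_{i<k}\log m_i(\lambda),\qquad -\ell_k''(\lambda)=\sum_{i<k}\frac{\eta_i^2(s_i-2)^2}{m_i(\lambda)^2}.\tag{3}$$

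Each $\ell_k$ is concave, and $-\ell_k''$ is nondecreasing in $k$. Let $\theta_j(k)$ be the angle between $w(k)$ and $v_j$.

**Definition 2.** The *turning time* $K\le\infty$ is the first $k$ with $s_k<2$. By Lemma 1, $s_k<2$ for all $k\ge K$.

**Definition 3.** For a triple $0\le\alpha<\lambda<\beta\le\sigma$, the *contrast* at time $k$ is

$$\Delta_k=\ell_k(\lambda)-\max\{\ell_k(\alpha),\ell_k(\beta)\}.$$

We write $L=\sup_k\Delta_k$ and $\Gamma=(\lambda-\alpha)(\beta-\lambda)$. For $1<j<d$, the *$j$th triple* is $(\lambda_{j+1},\lambda_j,\lambda_{j-1})$.

The contrast of the $j$th triple measures the approach to $v_j$:

$$\frac{\min\{z_{j-1}(0),z_{j+1}(0)\}}{z_j(0)}\,e^{-\Delta_k}\le\tan\theta_j(k)\le\frac{\|w(0)\|}{z_j(0)}\,e^{-\Delta_k}.\tag{4}$$

The left inequality always holds. The right one holds when $\Delta_k\ge0$, because concavity then gives $\ell_k(\lambda_i)\le\ell_k(\lambda_j)-\Delta_k$ for every $i\ne j$.

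## 3. Invariant set and trapped trajectories

Call $w(0)$ *trapped* if $w(k)$ converges to a point $\bar w\in\ker C$ with $\|\bar w\|^2>2$. When $\lambda_d=0$, put $p_k=z_d(k)^2$.

**Theorem 1.** *If $K<\infty$, then $w(k)\to v_1$. Otherwise $w(k)$ converges to a point of $\ker C$ with squared norm at least $2$. If $\lambda_d=0$, each of the following conditions implies that $w(0)$ is trapped:*

*(i) $p_0^{3/2}\ge7s_0$;*

*(ii) $p_0\big(1-2q_0/(h\lambda_{d-1})\big)\ge2+h$ for some $h>0$.*

**Proof.** Suppose $K<\infty$. By Lemma 1(b), $s_k$ stays in a compact subset of $(0,2)$ for $k\ge K$. Since $\sum\eta_k=\infty$,

$$\ell_k(\beta)-\ell_k(\alpha)\to+\infty\qquad(0\le\alpha<\beta\le\sigma).\tag{5}$$

Hence $\theta_1(k)\to0$, $V_k\to0$ and $\liminf q_k>0$. The last inequality of Lemma 1(b) gives $s_k\to1$.

If $K=\infty$, all coordinates decrease, so $w(k)$ converges. Lemma 1(a) gives $\sum\eta_kq_k<\infty$, so the limit lies in $\ker C$.

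Now let $\lambda_d=0$, so that $p_{k+1}=(1-x_k)^2p_k\ge p_k/16$. Under (i), $p_0\ge49$. If $p_i>40$ for all $i<k$, then $p_k>5/2$, and Lemma 1(a) gives

$$\frac{p_k-1}{p_k^{3/2}}\le\frac{s_k-1}{p_k^{3/2}}\le\frac{s_0-1}{p_0^{3/2}}<\frac17.$$

Since $(p-1)p^{-3/2}>1/7$ on $[5/2,40]$, we get $p_k>40$. Induction proves trapping.

Under (ii), suppose $s_i\ge2+h$ for $i<k$. Then $q_{i+1}\le(1-\eta_ih\lambda_{d-1})q_i$, so $\sum_{i<k}x_i\le q_0/(h\lambda_{d-1})$. Therefore $s_k\ge p_k\ge2+h$, and induction applies again. □

By (i), for a fixed singular $C$, the trapped fraction of the volume of $S$ tends to one as $\eta\to0$. Theorems 2 and 3 of [11] allow zero eigenvalues, and they fail in that case. For example, $C=\operatorname{diag}(1,0)$, $\eta=1/4$ and $w(0)=(0.1,1.7)^T$ satisfy (ii) with $h=1/2$.

## 4. Itinerary analysis

We begin by expressing the largest contrast through the curvature in (3).

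**Lemma 2.** *Suppose $s_0>2$ and $K<\infty$. Given a triple, let $k^*$ be the first $k\ge1$ with $\ell_k(\beta)\ge\ell_k(\alpha)$. Then $K<k^*<\infty$ and*

$$\frac\Gamma2\min_{[\alpha,\beta]}(-\ell_{k^*}'')-1\le\Delta_{k^*}\le L\le\frac\Gamma2\max_{[\alpha,\beta]}(-\ell_{k^*}'').$$

*If $k_j$ denotes this time for the $j$th triple, then $k_{d-1}\le\dots\le k_2$.*

**Proof.** The function $\ell_k$ is strictly decreasing for $1\le k\le K$, so $k^*>K$. Finiteness follows from (5). For $i\ge K$, we have $m_i(\alpha)\ge1/2$ and $0\le m_i(\beta)-m_i(\alpha)\le1/2$. Hence

$$0\le\ell_{k^*}(\beta)-\ell_{k^*}(\alpha)\le1.$$

At $\lambda$, the function $\ell_k$ exceeds its chord over $[\alpha,\beta]$ by $-\Gamma\ell_k''(\xi)/2$ for some $\xi\in(\alpha,\beta)$. This gives the lower bound, and the upper bound on $\Delta_k$ for $k\le k^*$. For $k\ge k^*$, the contrast equals $\ell_k(\lambda)-\ell_k(\beta)$, which decreases with $k$.

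The $k_j$ are ordered because the chord slopes of a concave function decrease from left to right. □

### 4.1. Visiting every eigenvector

Consider a signal of deficient rank with weak white noise:

$$C=A+\varepsilon I,\qquad\varepsilon\downarrow0.$$

Here $A$ has distinct eigenvalues $\mu_1>\dots>\mu_d=0$, with $d\ge3$. Fix the learning rates and a generic $w(0)$ that is trapped for $A$, and put $b=\|\bar w\|^2>2$. Assume

$$\eta\mu_1<1/4,\qquad s_0<1+1/(2\eta\mu_1).$$

Theorem 1 provides a nonempty open set of such initial weights for every $\eta<1/(4\mu_1)$, and they fill most of $S$ when $\eta$ is small. For small $\varepsilon>0$, the standing assumptions hold and $K<\infty$. By Lemma 1, $m_k\ge m_*>0$ on $[0,\sigma]$, with $m_*$ independent of $k$ and $\varepsilon$.

**Theorem 2.** *If $\sum\eta_k^2=\infty$, there are times $k_d<k_{d-1}<\dots<k_1$, depending on $\varepsilon$, such that*

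$$\theta_j(k_j)\to0\quad\text{as }\varepsilon\to0\qquad(j=1,\dots,d).$$

*If $\sum\eta_k^2<\infty$, then for $1<j<d$ the angle $\theta_j(k)$ is bounded away from zero, uniformly in $k$ and in small $\varepsilon$.*

**Proof.** Fix $N$. As $\varepsilon\to0$, the first $N$ iterates converge to those for $A$, whose squared norms are at least $b$. Thus $K\to\infty$. Since $m_i\le1$ for $i<K$, (3) gives

$$\liminf_{\varepsilon\to0}\ \min_{[0,\sigma]}(-\ell_K'')\ge(b-2)^2\sum_{i<N}\eta_i^2.$$

If the series diverges, Lemma 2 and (4) give $\theta_j(k_j)\to0$ for $1<j<d$. The angle $\theta_d(k)$ is nonincreasing up to time $K$, and it tends to zero along the trajectory for $A$. So we may take $k_d=K$. Theorem 1 supplies a late time $k_1$. These times are ordered, and they are distinct for small $\varepsilon$ because the $v_j$ are orthogonal.

If the series converges, then $-\ell_k''\le s_0^2m_*^{-2}\sum\eta_i^2$. Hence $L$ is bounded, and the left side of (4) applies. □

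For a constant learning rate, the weight itself rests at each saddle, and the times can be computed. Define

$$y(t)=\frac b{b-(b-1)e^{-4\eta t}},\qquad \Phi_t(\mu)=\int_0^t\log\big[1+\eta\mu(2-y(u))\big]\,du\quad(t\le t_{d-1}).$$

Here $t_{d-1}$ is the positive time at which the integral vanishes for $\mu=\mu_{d-1}$. It exists and is unique, since the integrand increases from a negative value to a positive limit. For $j=d-1,\dots,1$, continue by

$$\Phi_t(\mu)=\Phi_{t_j}(\mu)+(t-t_j)\log[1+\eta(\mu-\mu_j)]\qquad(t_j\le t\le t_{j-1}),$$

where $t_0=\infty$ and, for $j\ge2$,

$$t_{j-1}=t_j-\frac{\Phi_{t_j}(\mu_{j-1})}{\log[1+\eta(\mu_{j-1}-\mu_j)]}.$$

**Theorem 3.** *For a constant learning rate, $0<t_{d-1}<\dots<t_1<\infty$ and*

$$\lim_{\varepsilon\to0}w(\lfloor t/\varepsilon\rfloor)=\begin{cases}\sqrt{y(t)}\,v_d,&0<t<t_{d-1},\\ v_j,&t_j<t<t_{j-1},\quad1\le j<d.\end{cases}$$

*The convergence is uniform on compact subsets of these intervals.*

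The proof passes to a limit in rescaled logarithmic coordinates, a device also used in [1,2].

**Proof.** The functions $\varepsilon\ell_{\lfloor t/\varepsilon\rfloor}(\mu+\varepsilon)$, for $t\ge0$ and $0\le\mu\le\mu_1$, are locally equi-Lipschitz up to $O(\varepsilon)$. Let $\phi_t(\mu)$ be a locally uniform limit along a subsequence. It suffices to prove the assertions along every such subsequence.

*Step 1: $t<t_{d-1}$.* Put $p_k=z_d(k)^2$ and $r_k=s_k-p_k$. Since $q_k=\varepsilon p_k+O(r_k)$,

$$p_{k+1}=p_k+4\eta\varepsilon p_k(1-p_k)+O(\varepsilon^2+r_k).\tag{6}$$

This is a perturbed Euler scheme for $y'=4\eta y(1-y)$.

Fix $0<\bar t<t_{d-1}$. The function $\Phi_{\bar t}$ is concave, zero at $0$, and negative at $\mu_{d-1}$. Hence $\Phi_{\bar t}(\mu_j)\le-2h\bar t$ for some $h>0$ and all $j<d$.

Let $\zeta>0$ be small and let $N\le k\le\bar t/\varepsilon$. Suppose that

$$|s_i-y(\varepsilon i)|+r_i\le\zeta\qquad(N\le i<k).\tag{7}$$

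For these $i$, we have $\log m_i(\lambda_j)=f_j(\varepsilon i)+O(\zeta+\varepsilon)$, where $f_j=\log[1+\eta\mu_j(2-y)]$. As $f_j$ is increasing, the mean of $f_j(\varepsilon i)$ over any initial segment of $N\le i<\bar t/\varepsilon$ is at most its mean over the whole range. The latter tends to $\Phi_{\bar t}(\mu_j)/\bar t$. So, for small $\zeta$ and $\varepsilon$,

$$r_i\le r_Ne^{-h(i-N)}\qquad(N\le i\le k).$$

Gronwall's inequality applied to (6) now gives

$$|s_k-y(\varepsilon k)|+r_k\le B\big(|p_N-y(\varepsilon N)|+r_N+\varepsilon\big),$$

with $B$ independent of $N$ and $\varepsilon$. Since $w(0)$ is trapped for $A$, the right side is below $\zeta$ if we take first $N$ large and then $\varepsilon$ small. By induction, (7) holds up to time $\bar t/\varepsilon$. This proves the first limit and shows that $\phi_t=\Phi_t$ for $t\le t_{d-1}$.

*Step 2: $t\ge t_{d-1}$.* We have $1<y(t_{d-1})<2$. By Step 1 and Lemma 1(b), $s_k$ stays in a fixed compact subset of $(0,2)$ for $k\ge t_{d-1}/\varepsilon$. Therefore $\phi_t(\mu')-\phi_t(\mu)$ is strictly increasing in $t$ whenever $\mu'>\mu$. Also, $\phi_t$ is strictly concave, since $\Phi_{t_{d-1}}$ is strictly concave and $\phi_t-\Phi_{t_{d-1}}$ is concave.

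Suppose that $\phi=\Phi$ up to $t_j$ and that $\Phi_{t_j}(\mu_{j+1})=\Phi_{t_j}(\mu_j)=0$. This holds for $j=d-1$. If $j\ge2$, strict concavity gives $\Phi_{t_j}(\mu_{j-1})<0$, so $t_{j-1}>t_j$. Let $t'$ be the first time after $t_j$ at which $\phi_t(\mu_{j-1})=\phi_t(\mu_j)$. Put $t'=\infty$ if there is no such time or if $j=1$.

On $(t_j,t')$, the eigenvalue $\mu_j$ is the unique maximizer of $\phi_t$ on the spectrum. On compact subintervals, it follows that $\theta_j\to0$, that $V_k\to0$, and that $x_k$ is bounded below by a positive constant. Lemma 1(b) then gives $s_k\to1$. Thus $w\to v_j$, and

$$\partial_t\phi_t(\mu)=\log[1+\eta(\mu-\mu_j)].$$

Hence $t'=t_{j-1}$, and the induction continues. □

### 4.2. The closest approach for a general spectrum

Now let $C$ be any nonsingular correlation matrix, and let the learning rate be constant. Assume $2<s_0\le M$ and put $\kappa=\eta q_0$. In this subsection and in the proof of Lemma 3, the positive constants $c$, $B$ and those implied by $O(\cdot)$ depend only on $M$. Define

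$$G(\tau)=\frac{\|e^{-\tau C}w(0)\|^2}{\sqrt{s_0-1}},\qquad \Omega(\delta)=\int_0^\infty\psi\big(G(\tau)+\delta\big)\,d\tau,$$

where $\psi(g)=g\sqrt{g^2-4}$ for $g\ge2$ and $\psi(g)=0$ otherwise.

These quantities have a geometric meaning. Along the DCT system $\dot w=(2-s)Cw-qw$, let $\dot\tau=s-2$ and $\tau(0)=0$. Then $s/\sqrt{s-1}=G(\tau)$; compare [6]. The point $(\tau,s)$ moves out along the branch $s>2$ of this curve and returns along the branch $s<2$. The area between the branches, over $\tau\ge0$, is $\Omega(0)$.

For the DDT system, put

$$\gamma_k=\frac{\eta(s_k-2)}{1-x_k},\qquad\tau_k=\sum_{i<k}\gamma_i,\qquad H_k=\sum_{i<k}\gamma_i^2.$$

Then $m_k(\lambda)=(1-x_k)(1-\gamma_k\lambda)$. Let $T$ be the first $k$ with $\tau_k<0$. By Theorem 1, $K<T<\infty$. For $k\ge K$, the bound $x_k\le s_k/4$ gives $-2\eta\le\gamma_k<0$.

**Lemma 3.** *If $\kappa\le c$, then $|\gamma_k|\le\min\{2M\eta,\,2/(3\sigma)\}$ for all $k$. For $k<T$, we have $s_k>1$ and $z_1(k)\le z_1(0)$. With $\delta=B\sqrt\kappa$,*

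$$e^{-\delta}\eta\,\Omega(-\delta)\le H_T\le e^{\delta}\eta\,\Omega(\delta)+4\eta^2.$$

The proof is in the Appendix.

**Theorem 4.** *For every $M>2$ there are $c,B>0$ with the following property. Suppose $2<s_0\le M$ and $\kappa\le c$, and put $\delta=B\sqrt\kappa$. Then every triple satisfies*

$$e^{-\delta-B\eta\beta}\,\frac{\eta\Gamma}2\,\Omega(-\delta)-1\ \le\ \Delta_{k^*}\ \le\ L\ \le\ e^{\delta+B\eta\beta}\,\frac{\eta\Gamma}2\,\big(\Omega(\delta)+B\eta\big).\tag{8}$$

*Moreover, $\cos\theta_1(k)\le z_1(0)$ for all $k<\Omega(-\delta)/(B\eta)$.*

**Proof.** For $1\le k<T$, the function $\ell_k$ is strictly concave and $\ell_k'(0)=-\tau_k\le0$. Hence $k^*\ge T$.

Suppose $k^*>T$ and put $k=k^*-1$. Then $\ell_k(\beta)<\ell_k(\alpha)$, so $\ell_k'(\beta)<0$. Since $1-\gamma_i\xi\ge1/3$ on $[0,\sigma]$,

$$\ell_T'(\beta)\ge-\tau_T-9\beta H_T\ge-9\beta H_T.$$

Each step $i\ge T$ increases the derivative at $\beta$ by $|\gamma_i|/(1+|\gamma_i|\beta)\ge2|\gamma_i|/3$. Thus $\sum_{T\le i<k}|\gamma_i|\le27\beta H_T/2$. Using $|\gamma_i|\le2\eta$, we obtain

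$$H_T\le H_{k^*}\le(1+27\eta\beta)H_T+4\eta^2.$$

This also holds if $k^*=T$. For $0\le\xi\le\beta$,

$$-\ell_{k^*}''(\xi)=\sum_{i<k^*}\frac{\gamma_i^2}{(1-\gamma_i\xi)^2}=e^{O(\eta\beta)}H_{k^*}.$$

Lemmas 2 and 3 now give (8). The last assertion follows from Lemma 3 and $T\ge H_T/(2M\eta)^2$. □

Up to the displayed errors and the initial factors in (4), the smallest value of $\tan\theta_j$ is therefore

$$\exp\Big[-\frac\eta2\,\Omega(0)\,(\lambda_{j-1}-\lambda_j)(\lambda_j-\lambda_{j+1})\Big].$$

## 5. Examples and discussions

### 5.1. Decaying spectra and random initial weights

Fix a constant rate $\eta\le1/4$ and a number $s_0$ with $2<s_0\le1+1/(2\eta)$. Let $w(0)$ be uniform on the sphere of radius $\sqrt{s_0}$ in $R^n$. Put $\Theta_j=\inf_k\theta_j(k)$. All limits below are in probability as $n\to\infty$, and $j=j(n)$ satisfies $2\le j\le n/2$.

**Corollary 1.** *Let $\lambda_i=i^{-r}$ for $1\le i\le n$, with $r>0$. Then $\Theta_j\to0$ if $j/n^{r/(2r+2)}\to0$, and $\Theta_j\to\pi/2$ if $j/n^{r/(2r+2)}\to\infty$.*

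**Proof.** Write $z_i(0)^2=s_0\xi_i^2/\|\xi\|^2$, with independent standard Gaussian $\xi_i$. Since $Eq_0=s_0\operatorname{tr}C/n\to0$, Theorem 4 applies with $\delta\to0$. By the law of large numbers and monotonicity, uniformly in $t\ge0$,

$$G(n^rt)\to G_*(t)=\frac{s_0}{\sqrt{s_0-1}}\int_0^1e^{-2tu^{-r}}du.$$

Hence $n^{-r}\Omega(\pm\delta)\to\int_0^\infty\psi(G_*(t))\,dt\in(0,\infty)$.

In the first case, (8) gives $\Delta_{k_j}\ge\Lambda:=c_1n^rj^{-2r-2}$ for the $j$th triple, with probability tending to one, and $\Lambda\to\infty$. Concavity then gives

$$\tan^2\theta_j(k_j)\le\xi_j^{-2}\sum_{i\ne j}\xi_i^2\,e^{-c_2\Lambda\min\{|i-j|,\,j\}}.$$

The sum has expectation $O(e^{-c_2\Lambda}+ne^{-c_2\Lambda j})$. This tends to zero, because $\Lambda j\ge\Lambda^{1/(2r+2)}j=c_3n^{r/(2r+2)}$.

In the second case, fix $l$ and apply (8) to $(\lambda_{j+l},\lambda_j,\lambda_{j-l})$. With probability tending to one, $L\le B_1$, where $B_1$ is independent of $l$. At every time, one endpoint of this triple therefore has $\ell_k\ge\ell_k(\lambda_j)-B_1$. By concavity, so do all $l$ eigenvalues on that side. Thus

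$$\tan^2\Theta_j\ge e^{-2B_1}\xi_j^{-2}\min\Big\{\sum_{i=1}^l\xi_{j-i}^2,\ \sum_{i=1}^l\xi_{j+i}^2\Big\}.$$

Let $l\to\infty$. □

**Corollary 2.** *Let $\lambda_i=2^{1-i}$ for $1\le i\le n$. Put $\omega=1-2\sqrt{s_0-1}/s_0$, and fix $0<\omega'<\omega<\omega''<1$. Then*

$$\max_{2\le i\le\omega'n/2}\theta_i(k_i)\to0,\qquad\max_{k\le2^{\omega'n}}\cos\theta_1(k)\to0,$$

*while $\Theta_j\to\pi/2$ if $j\ge\omega''n/2$.*

**Proof.** Again $q_0\to0$. For $0<u<1$, we have $G(2^{un})\to(1-u)s_0/\sqrt{s_0-1}$, which equals $2$ at $u=\omega$. Hence $n^{-1}\log_2\Omega(\pm\delta)\to\omega$. The $i$th triple has $\Gamma=2^{1-2i}$. With probability tending to one, $\|w(0)\|/z_i(0)\le n^2$ for every $i$.

The first assertion now follows from (4) and (8). The second follows from Theorem 4 and $z_1(0)\to0$. The last is proved exactly as the second case of Corollary 1. □

### 5.2. Comparison with the DCT system and Oja's algorithm

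In the DCT system, $\log(z_j(t)/z_j(0))$ is an affine function of $\lambda_j$. Every contrast is therefore at most zero. By (4), each intermediate eigenvector stays at an angle bounded below in terms of $w(0)$ alone, whatever the eigenvalues are. The same holds for (1) when $s_0\le2$, because every $m_k$ is then nondecreasing.

Oja's DDT system, with constant rate, has the multiplier $1-x_k+\eta\lambda$. Start it from the same $w(0)\in S$. Then $x_0\le3/4$, and $x_{k+1}\le x_k(5/4-x_k)^2<3/4$ by induction. The multiplier is positive and increasing in $\lambda$, so again no contrast is positive. It is also at most $5/4$, which gives

$$\tan\theta_1(k)\le\tan\theta_1(0)\,\exp\big[-\tfrac45\eta(\lambda_1-\lambda_2)k\big].$$

In the setting of Corollary 2, Oja's algorithm thus finds the principal direction in $O(\log n)$ steps. Xu's algorithm needs at least $2^{\omega'n}$ steps from the same initial weight, at the same learning rate. The speed advantage observed in [11] does not extend to all of $S$.

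## 6. Conclusions

Even at small learning rates, Xu's DDT system can take a route that its DCT system never takes. On nearly singular data, one neuron passes through all the eigenvectors in order, unless the learning rates are square summable. For general spectra, its resolving power is determined by the learning rate times the area $\Omega(0)$ enclosed by the continuous trajectory.

These results concern the DDT system in exact arithmetic. Some coordinates become exponentially small during the sweep, so sampling noise or round-off that mixes eigendirections may cut it short. We make no claim about the stochastic algorithm. The itinerary of a network with several units remains open.

## Appendix

**Proof of Lemma 1.** Drop the index $k$ and write (2) as $s'-1=\rho(s-1)+E$. With $a=\eta_k\sigma\le1/4$,

$$x<as,\qquad0\le E\le(2-s)^2x(a-x/s).$$

The first inequality is strict because $w$ is generic. The bounds on $m_k$, and $x\le3/4$, follow from it and from $w\in S$.

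(a) Put $u=1/(s-1)\in(0,1]$. Then $a\le u/2$ and $x\le(1+u)/2$, so

$$\frac{s'-1}{s-1}\le1-4x+\tfrac12(1-u)^2x+(3-u)x^2=(1-x)^3-x\big[1-\tfrac12(1-u)^2-x(x-u)\big].$$

The bracket is positive, since $x(x-u)\le(1-u^2)/4$.

(b) Here $x\le s/4$. If $s\le1$, then $0\le\rho\le1-4x$ and $E\le s(2-s)^2/16\le2/27$. These imply all the claims.

If $1<s<2$, then $\rho\le1-3x$ and $E\le x/4$. Therefore

$$s'-\tfrac{13}{12}\le(1-3x)\big(s-\tfrac{13}{12}\big).$$

This gives the upper bound on $s'$, because $3x<1$ when $s\le13/12$. Next,

$$s'\ge s\big(1-2x(s-1)/s\big)^2\ge s(3-s)^2/4\ge1/2.$$

Finally, $\rho+1-x$ decreases in $x$ on $[0,s/4]$, and at $x=s/4$ it equals $(2-s)(4-s)/4>0$. Thus $|\rho|\le1-x$, which gives the last inequality. □

**Proof of Lemma 3.** Take $c\le1/4$. Write $w(k)=a_kF_k(C)w(0)$, where

$$a_k=\prod_{i<k}(1-x_i),\qquad F_k(\lambda)=\prod_{i<k}(1-\gamma_i\lambda),$$

and put $N_k=\|F_k(C)w(0)\|^2$. For $k<T$,

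$$0<F_k(\lambda)\le e^{-\tau_k\lambda}\le1\qquad(0\le\lambda\le\sigma).$$

Hence $x_k\le\kappa$, $N_k\le M$ and $z_1(k)\le z_1(0)$. The bounds on $\gamma_k$ for $k<T$ follow from $|s_k-2|\le M$ and $\eta\sigma|s_k-2|\le1/2$. For $k\ge T$, they follow from $|\gamma_k|\le2\eta$.

Let $I_k$ be the interval between $\tau_k$ and $\tau_{k+1}$. The intervals with $k<K$ tile $[0,\tau_K]$, and those with $K\le k<T$ tile $[\tau_T,\tau_K]$.

*Step 1: an almost conserved quantity.* On $I_k$, we have $e^{-2\tau_k\lambda}\le e^{4/3}e^{-2\tau\lambda}$. Since $\tau_T\ge-2/(3\sigma)$, comparison with an integral gives $\sum_{k<T}|\gamma_k|\lambda e^{-2\tau_k\lambda}=O(1)$. As $V_k\le\sum_j\lambda_j^2e^{-2\tau_k\lambda_j}z_j(0)^2$, it follows that

$$\sum_{k<T}\gamma_k^2V_k=O(\eta q_0)=O(\kappa).$$

Suppose that $k<T$ and $s_i>1$ for all $i\le k$. Then $a_k^2=s_k/N_k>1/M$. So $a_{k+1}$ is bounded below, $\sum_{i\le k}x_i=O(1)$, and $\sum_{i\le k}x_i^2=O(\kappa)$. By (2),

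$$s_{i+1}-1=(1-x_i)^4(s_i-1)+O(x_i^2+\gamma_i^2V_i).$$

Dividing by $a_{i+1}^4$ and summing gives

$$(s_{k+1}-1)a_{k+1}^{-4}=s_0-1+O(\kappa).$$

For small $c$, this implies $s_{k+1}>1$, so the induction continues. Consequently,

$$J_k:=\frac{s_k}{\sqrt{s_k-1}}=\frac{N_k}{\sqrt{s_0-1}}+O(\kappa)\qquad(k<T).$$

*Step 2: comparison with $G$.* For $|u|\le2/3$, we have $\log(1-u)\ge-u-2u^2$. Therefore, for $k<T$,

$$0\le e^{-2\tau_k\lambda}-F_k(\lambda)^2\le4H_k\lambda^2e^{-2\tau_k\lambda}\le H_k\lambda/\tau_k.$$

Here $H_0/\tau_0$ is read as $0$, and $H_k/0$ as $\infty$ for $k>0$. Also $|G'|\le2q_0$ on $[0,\infty)$. Thus, for $\tau\in I_k\cap[0,\infty)$,

$$-O(\kappa)\le G(\tau)-J_k\le O(\kappa)+\frac{\kappa H_k}{\eta\tau_k}.\tag{9}$$

*Step 3: the area.* For $g\ge2$, write the roots of $s^2=g^2(s-1)$ as $2+\psi_+(g)$ and $2-\psi_-(g)$, with $\psi_\pm\ge0$. Put $\psi_\pm(g)=0$ for $g<2$. Both functions are nondecreasing, $\psi_-\le1$, and $\psi_++\psi_-=\psi$. Moreover,

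$$\gamma_k^2=\frac\eta{1-x_k}\,|I_k|\,\psi_\pm(J_k),\tag{10}$$

with the plus sign for $k<K$ and the minus sign for $K\le k<T$.

By (9), $J_k\le G+\delta$ on $I_k$ for $k\le T-2$. Summing (10) and using $\gamma_{T-1}^2\le4\eta^2$ gives the upper bound on $H_T$.

For the lower bound, put $\tau^\circ=\sqrt\kappa\,H_T/\eta$. If $k\le K$, then $H_k\le2M\eta\tau_k$. Hence (9) gives $J_k\ge G-\delta$ on $I_k\cap[0,\infty)$ whenever $k\le K$ or $\tau_k\ge\tau^\circ$. The remaining intervals lie below $\tau^\circ$, so they contribute at most $\tau^\circ$ to $\int_0^\infty\psi_-(G-\delta)\,d\tau$.

Finally, $s_{K-1}\ge2>s_K$, and (2) gives $s_{K-1}-s_K=O(\kappa)$. So $J_K=2+O(\kappa)$, and (9) gives $G(\tau_K)\le2+\delta$. Therefore $\psi(G-\delta)$ vanishes beyond $\tau_K$. Summing (10) yields

$$\eta\,\Omega(-\delta)\le H_T+\eta\tau^\circ=(1+\sqrt\kappa)H_T,$$

which is the lower bound. □
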